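# Exact Stability Conditions for Embedding Pruning in Lightweight Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors in a smart building can train a joint model by exchanging feature embeddings, and Lightweight Vertical Federated Learning (LVFL) shortens these messages by deleting their smallest entries. Its convergence bound assumes that the embeddings stay bounded during training. We ask which head models make this assumption true. For squared loss and linear feature models, we give a necessary and sufficient condition for a fixed linear head to be stable on all data, under a rank and dimension assumption. For the head that adds the embeddings, the answer depends only on the number of clients. With at most four, LVFL is stable at every pruning ratio, and we determine the exact constant in its error floor. With five or more, deleting one entry per embedding can drive the loss to infinity, however small the step size. At pruning ratio $\beta<1/2$, the best head with invertible blocks supports $\Theta(1/(\beta\ln(e/\beta)))$ clients, and independent random rotations attain this order.

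## I. Introduction

In Vertical Federated Learning (VFL), clients observe different features of the same samples, as do sensors on different floors of a building. Each client maps its features to an embedding, and a head model combines the embeddings into a prediction. The LVFL algorithm of Wang et al. [1] saves computation by pruning the feature models and saves communication by pruning the embeddings.

LVFL contains an asymmetry inherited from [2]. A client trains with its own *unpruned* embedding and the *pruned* embeddings of the others. Each client therefore sees a different prediction, and the updates need not descend any common objective. The analysis in [1] bounds the resulting error by the pruning ratio times an assumed bound on the embeddings. But the algorithm itself produces those embeddings. If pruning errors enlarge them, the errors grow in turn.

This paper determines when that feedback is harmless. Its contributions are as follows. (1) We characterize the stable linear heads by two conditions, one on the columns of the head and one on the norm of a sum of projections. (2) For the sum head, we show that the threshold lies between four and five clients. Below it, we prove a convergence bound with an optimal constant and no boundedness assumption. (3) We determine, up to absolute constants, how many clients the best square head can support. (4) We extend the loss guarantee to ReLU feature models of any depth.

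## II. Related Work

Castiglia et al. [2] gave the first analysis of VFL with compressed embeddings. Their bound contains the compression errors along the trajectory. Wang et al. [1] convert such errors into pruning ratios through their bounded-embedding Assumption 4. In split learning, the bound for FedLite [3] contains the largest quantization error met during training, and the recent bound of [4] also has a sparsification error term. These analyses cover nonconvex models, but they give no criterion for the error to stay finite.

Error feedback avoids the issue by changing the algorithm [5], [6]. EF-VFL [5] converges under nonvanishing compression, at the price of storing a surrogate for every sample's embedding. The closest negative result is that of Beznosikov et al. [7], who show that top-1 compression of *gradients* can make three-worker horizontal training diverge. Our construction for the sum head borrows their use of cyclically symmetric data. We know of no earlier stability criterion or client threshold for compressed *embeddings*.

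Two further tools are borrowed. Lemma 2 is a variant of the boundedness theorem for products of affine projections [8], stated for the paracontractions studied in [9]. We claim no novelty for it. Rotating a vector before compression is a known device [10], and our analysis of it uses the net argument of [11].

## III. System Model

There are $K\ge2$ clients and $N$ samples. Client $k$ has parameters $\theta_k$ and produces an embedding $h_k^i\in\mathbb R^d$ for sample $i$. The head is a fixed linear layer on the concatenated embeddings, with blocks $W_k\in\mathbb R^{p\times d}$. With $\Theta=(\theta_1,\dots,\theta_K)$, the objective is

$$F(\Theta)=\frac12\sum_{i=1}^N\Big\|\sum_{k=1}^K W_kh_k^i-y^i\Big\|^2 .$$

The usual factor $1/N$ is absorbed into the step size. The **sum head** has $W_k=I_d$ for all $k$. Omitting the index $i$ means stacking over samples. We write $F_0=\frac12\|y\|^2$ for the loss of the zero prediction.

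## IV. Dynamics of Lightweight Vertical Federated Learning

We study Algorithm 1 of [1] with full gradients, $E$ local iterations per round and step size $\eta$.

**Feature Model Lightweighting.** Structured pruning in LVFL never restores a removed unit, so the architecture changes only finitely often. We number the rounds from just after the last change and let $\theta_k$ denote the surviving parameters. This covers every schedule of computation ratios.

**Feature Embedding Lightweighting.** In round $r$, client $k$ zeroes the $s_k^r$ entries of smallest magnitude in each $h_k^i$ and sends the result $\hat h_k^i$. The counts may vary with the client and the round, subject to $0\le s_k^r\le s$. Here $1\le s<d$, and $\beta=s/d$ is the largest pruning ratio. Put

$$f_k=W_kh_k,\qquad e_k=W_k(h_k-\hat h_k),\qquad u=\sum_kf_k,\qquad g_k=u-\sum_{j\ne k}e_j .$$

Thus $u$ is the true prediction and $g_k$ is the prediction seen by client $k$. That client takes $E$ gradient steps on

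$$\tfrac12\Big\|f_k(\theta_k)+\sum_{j\ne k}W_j\hat h_j-y\Big\|^2,$$

holding the received embeddings fixed.

## V. Convergence Analysis

**Assumption 1 (Linear Feature Models).** Each $h_k$ is linear in $\theta_k$. We write $f_k=X_k\theta_k$ and $L=\max_k\|X_k\|^2$.

**Assumption 2 (Full-Rank Head).** Each $W_k$ has rank $p$, and $p<2(d-s)$.

Assumption 1 covers a dense or convolutional layer trained on top of a frozen network. The inequality in Assumption 2 holds if $\beta<1/2$, or if the head has no more outputs than a message has entries. Assumption 2 is used only to prove instability.

**Safe Head.** A head is *safe* if there are constants $\varepsilon,C>0$, depending only on the head and on $s$, with the following property. For all data, linear feature models, initializations and pruning schedules, and all $\eta,E$ with $\eta EL\le\varepsilon$,

$$\sup_r\|\Theta^r\|<\infty\qquad\text{and}\qquad\limsup_{R\to\infty}\frac1R\sum_{r<R}F(\Theta^r)\le CF_0 .$$

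The first requirement gives Assumption 4 of [1]. The second only asks that training not be arbitrarily worse than predicting zero.

**Overlap.** For $D_k\subseteq\{1,\dots,d\}$, let $P_k$ be the orthogonal projection onto the span of the columns of $W_k$ indexed by $D_k$. The *overlap* of the head is

$$\mu=\max_{|D_1|,\dots,|D_K|\le s}\|P_1+\dots+P_K\| .$$

It measures how many clients can delete the same direction of the output.

**Lemma 1.** *Suppose each $W_k$ has pairwise orthogonal columns. Consider one sample on which client $k$ deletes the entries in $D_k$. Then $Q:=\sum_k\langle f_k,g_k\rangle$ satisfies*

$$Q=\sum_k\Big\|e_k-\tfrac12P_ku\Big\|^2+\Big\langle u,\Big(I-\tfrac14\sum_kP_k\Big)u\Big\rangle. \tag{1}$$

*If $K\le4$ or $\mu<4$, there is $c\in(0,1]$, depending only on the head and on $s$, such that*

$$Q\ge c\Big(\|u\|^2+\sum_k\|g_k\|^2\Big). \tag{2}$$

The quantity $Q$ governs the decrease of the squared parameter norm when the labels are zero. The factor $1/4$ in (1) is the source of the threshold.

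**Theorem 1.** *Under Assumptions 1 and 2, a head is safe if and only if*

1. *every $W_k$ has pairwise orthogonal columns, and*
2. *$K\le4$ or $\mu<4$.*

*If condition 1 fails, or if $K\ge6$ and $\mu>4$, there is a strongly convex instance with minimum loss zero on which the loss grows exponentially for $E=1$ and every $\eta>0$.*

All proofs are in the Appendix. Almost every head violates condition 1, so a generic head is unsafe even with two clients. The sum head satisfies condition 1 and has $\mu=K$. For this head we can drop Assumption 2, use equal pruning ratios in the counterexample, and obtain exact constants.

**Theorem 2.** *Consider the sum head under Assumption 1, with any $1\le s<d$.*

*(a) If $K\le4$, the head is safe. Let $\Theta^*$ minimize $F$, and let $a_k^r$ consist of the entries of $h_k(\theta_k^*)$ at the positions that client $k$ deletes in round $r$. If $\eta EL\le1/16$ and $T=RE$, then*

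$$\frac1R\sum_{r<R}\big[F(\Theta^r)-F(\Theta^*)\big]\le\frac{K\|\Theta^0-\Theta^*\|^2}{\eta T}+\frac{K(K-1)^2}{2}\cdot\frac1R\sum_{r<R}\sum_k\|a_k^r\|^2. \tag{3}$$

*The factor $K(K-1)^2/2$ cannot be lowered.*

*(b) If $K\ge5$, there is a strongly convex instance with $K$ samples and minimum loss zero, in which every client deletes exactly $s$ entries, such that the following holds for every $E$ and every $0<\eta<2/L$.*

- *For $K=5$, the loss is $\Omega(r^2)$ from every initialization.*
- *For $K\ge6$, the loss grows exponentially from every initialization outside one hyperplane, including $\Theta^0=0$.*

The floor in (3) is linear in the pruning ratio, because $\|a_k^r\|^2\le\beta Nd\,\|h_k(\theta_k^*)\|_\infty^2$. It is controlled by the optimal embeddings alone and does not grow with $E$. The gradient-norm floors in [1], [2] carry a factor $E^2$ and depend on the size of the iterates. The instance in part (b) satisfies Assumptions 1, 2, 3 and 5 of [1], so their Assumption 4 does not follow from the others.

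Condition 2 also suggests a remedy for larger systems: let the clients prune in different bases.

**Corollary 1.** *Let $p=d$ and $\beta<1/2$. Let $K^*$ be the largest number of clients for which some head with invertible blocks is safe. There are absolute constants $c_1,c_2>0$ with*

$$\frac{c_1}{\beta\ln(e/\beta)}\le K^*\le\frac{c_2}{\beta\ln(e/\beta)} .$$

*If $K\beta\ln(11e/\beta)\le1/32$, independent uniformly random orthogonal blocks are safe with probability at least $1-e^{-d/32}$. If $K\ge5$ and $\beta\ge4/K$, no head with invertible blocks is safe.*

To apply this to a sum head, client $k$ multiplies its embedding by $W_k^\top$ before pruning, and the receivers multiply by $W_k$. The model and the message length are unchanged, and no per-sample state is stored.

To cover deep feature models, we replace Assumption 1.

**Assumption 3 (Homogeneous Feature Models).** The Jacobian $J_k$ of $f_k$ used in backpropagation satisfies $J_k\theta_k=\ell_kf_k$ for some $\ell_k\ge1$.

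This is Euler's identity. It holds for feedforward ReLU networks with $\ell_k$ dense or convolutional layers, with pooling allowed and with no biases or normalization. Its use to track parameter norms is standard [12].

**Theorem 3.** *Let Assumption 3 and conditions 1 and 2 hold, and let $E=1$. Suppose $\sum_r\eta_r=\infty$ and $\eta_r\max_k\|J_k^r\|^2\le\varepsilon$, where $\varepsilon$ is small enough in terms of the head and $s$. Then*

$$\limsup_{R\to\infty}\frac{\sum_{r<R}\eta_rF(\Theta^r)}{\sum_{r<R}\eta_r}\le CF_0,$$

*with $C$ depending only on the head and $s$. For the sum head, $C=(K-1)^2+O(\varepsilon)$, and $(K-1)^2$ cannot be lowered.*

For the sum head, the worst-case ratio of long-run loss to $F_0$ in the small-step limit is therefore exactly $1,4,9,\infty$ for $K=2,3,4,5$.

## VI. Examples

The following trajectories are exact calculations. In each, $d=2$, $s=1$ and $h_k^i=\theta_kx_k^i$, and all the scalars $\theta_k$ share a value $\theta$. We write $\gamma=(1-(1-\eta L)^E)/L$.

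### A. Effect of the Number of Clients

The construction for Theorem 2(b) makes sense for every $K\ge3$. Its optimum is $\theta=1$, and $F/F_0=(\theta-1)^2$. From $\theta=0$ with a small step, recursion (7) gives:

| $K$ | Trajectory | $F/F_0$ |
|---|---|---|
| 3 | $\theta\to1$ | tends to 0 |
| 4 | $\theta\to3$ | tends to 4 |
| 5 | $\theta=4\gamma r$ | grows quadratically |
| 6 | $\theta=5(1+5\gamma/4)^r-5$ | grows exponentially |

### B. Effect of Training the Head

Training the head need not prevent divergence. Take $K=2$ and initialize $W_1=W_2=(1,1)$. The first sample has $x_1=(3,-1)$ and $x_2=(-3,2)$, and the second swaps them. Both labels are 1, so $\theta=1$ fits exactly.

The server receives $\pm\theta(3,0)$ and predicts zero on both samples. Its two gradients cancel, so the head never moves. The clients follow $\theta\leftarrow\theta+\gamma(4\theta+1)$. From $\theta=0$, the true loss $(\theta-1)^2$ grows exponentially while the loss observed by the server stays constant.

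## VII. Conclusion

Whether LVFL keeps its embeddings and its loss under control is decided by the geometry of the head. Under our assumptions the criterion is exact. It allows four clients for the sum head and $\Theta(1/(\beta\ln(e/\beta)))$ clients for the best square head. The guarantees concern fixed linear heads, squared loss and full gradients, so they do not cover the trained three-layer head in the experiments of [1]. A criterion for trained nonlinear heads remains open.

## Appendix

### A. Proof of Lemma 1

Orthogonality of the columns gives $e_k=P_kf_k$. Since $g_k=u-\sum_je_j+e_k$,

$$Q=\|u\|^2-\sum_k\langle P_ku,e_k\rangle+\sum_k\|e_k\|^2 .$$

Completing the squares gives (1).

If $K\le4$ or $\mu<4$, both terms of (1) are nonnegative. Suppose $Q=0$. If $\mu<4$, which includes $K\le3$, then $u=0$. If $K=4$, then $P_ku=u$ and $e_k=u/2$ for all $k$. Hence

$$\sum_k(I-P_k)f_k=u-2u=-u .$$

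The left side is orthogonal to $u$, so again $u=0$. In either case (1) gives $e_k=0$, and so $g_k=0$.

For fixed sets $D_k$, the form $Q$ is thus positive semidefinite in $(f_1,\dots,f_K)$, and $\|u\|^2+\sum_k\|g_k\|^2$ vanishes on its kernel. This gives (2) for those sets, and there are finitely many choices of sets. ∎

Summing over samples gives (2) for stacked vectors.

### B. A Boundedness Lemma

**Lemma 2.** *Consider finitely many maps $x\mapsto M_\sigma x+b_\sigma$ on a Euclidean space. Suppose $\|M_\sigma x\|<\|x\|$ whenever $M_\sigma x\ne x$, and $b_\sigma\perp\operatorname{Fix}M_\sigma$. Then every orbit is bounded, in whatever order the maps are applied.*

*Proof.* For a set $S$ of indices, let $Z_S=\bigcap_{\sigma\in S}\operatorname{Fix}M_\sigma$. A nonexpansive linear map and its adjoint have the same fixed vectors. So for $\sigma\in S$, the space $Z_S^\perp$ is invariant under $M_\sigma$, and it contains $b_\sigma$.

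We first show that every product using exactly the indices in $S$ has norm at most some $\rho_S\in(0,1)$ on $Z_S^\perp$. We use induction on $|S|$, the empty set being trivial. Later factors are nonexpansive, so we may stop the product when the last new index $\sigma$ first appears. Let $S'=S\setminus\{\sigma\}$. The factors before $M_\sigma$ send the unit ball of $Z_S^\perp$ into the compact set

$$\{x'+x'':\ x'\in Z_{S'}\cap Z_S^\perp,\ x''\in Z_{S'}^\perp,\ \|x'\|^2+\rho_{S'}^{-2}\|x''\|^2\le1\}.$$

Unit vectors in this set lie in $Z_{S'}\cap Z_S^\perp$, so $M_\sigma$ does not fix them. Hence $\|M_\sigma x\|<1$ throughout the set, and compactness gives $\rho_S$.

A second induction bounds the *offset* of a composition, meaning the image of 0. Let $B$ bound every $\|b_\sigma\|$ and the offsets of all compositions using a proper subset of $S$. Cut a composition with indices in $S$ into consecutive shortest blocks that use all of $S$, followed by a remainder. Each block has offset at most $2B$ and contracts $Z_S^\perp$ by $\rho_S$. The total offset is therefore at most $2B/(1-\rho_S)+B$. Nonexpansiveness extends the bound to every starting point. ∎

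### C. Proof of Theorem 1

The $E$ local steps combine to

$$\theta_k^+=\theta_k-\Gamma_kX_k^\top(g_k-y),\qquad\Gamma_k=\eta\sum_{j<E}(I-\eta X_k^\top X_k)^j .$$

If $\eta EL\le\varepsilon\le1$, then $\frac12\eta E\,I\preceq\Gamma_k\preceq\eta E\,I$. Define $\|\Theta\|_*^2=\sum_k\theta_k^\top\Gamma_k^{-1}\theta_k$. Take any $\Theta^\circ$, with outputs $f_k^\circ$, and any $y^\circ$ with $X_k^\top(y-y^\circ)=0$ for all $k$. Expanding the square gives

$$\|\Theta^+-\Theta^\circ\|_*^2\le\|\Theta-\Theta^\circ\|_*^2-2\sum_k\langle f_k-f_k^\circ,g_k-y^\circ\rangle+\varepsilon\sum_k\|g_k-y^\circ\|^2. \tag{4}$$

**Sufficiency.** Take $\varepsilon=c/2$. For each of the finitely many patterns $\sigma$ of deleted entries, a round is an affine map $\Theta\mapsto M_\sigma\Theta+b$ with $b_k=\Gamma_kX_k^\top y$. Inequalities (2) and (4) hold for any pattern, whether or not magnitudes select it. Applying them with $y=y^\circ=0$ and $\Theta^\circ=0$ gives

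$$\|M_\sigma\Theta\|_*^2\le\|\Theta\|_*^2-Q .$$

If $Q=0$, then all $g_k$ vanish and $M_\sigma\Theta=\Theta$. Conversely, a fixed vector has $Q=0$, so $u=0$ and $\langle b,\Theta\rangle_*=\langle y,u\rangle=0$. Lemma 2 now bounds the iterates.

For general $y$, inequality (2) gives

$$2\sum_k\langle f_k,g_k-y\rangle-\varepsilon\sum_k\|g_k-y\|^2\ge Q-2\langle u,y\rangle-cK\|y\|^2\ge\frac c2\|u\|^2-\Big(\frac2c+cK\Big)\|y\|^2. \tag{5}$$

Insert this in (4) with $\Theta^\circ=0$ and $y^\circ=y$, and sum over rounds. The long-run average of $\|u\|^2$ is then at most a constant times $\|y\|^2$. Since $F\le\|u\|^2+\|y\|^2$, the head is safe.

**Necessity, step 1: one bad sample.** We find embeddings $v_1,\dots,v_K$ and counts $s_k\le s$ with $u\ne0$ and $Q\le0$, such that each client's deleted entries are strictly smaller in magnitude than its kept entries.

Suppose condition 1 fails, say because the first two columns $w_1,w_2$ of $W_1$ are not orthogonal. Let $s_1=1$ and all other counts be zero. Take $v_1=(t,1,2,\dots,2)$ with $|t|>1$, choose $v_2$ with $W_2v_2=-W_1\hat v_1$, and set the other $v_k$ to zero. Then $u=g_1=w_2\ne0$ and $g_k=0$ for $k\ne1$. So $Q=\langle W_1v_1,w_2\rangle$, which is negative for a suitable $t$.

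Now suppose condition 1 holds, $K\ge5$ and $\mu\ge4$. Take sets $D_k$ attaining $\mu$. If some $K-1$ of the ranges of the $P_k$ share a nonzero vector, replace the remaining set by $\emptyset$, so that $\|\sum_kP_k\|=K-1$. Otherwise leave the sets unchanged. In that case any $K-1$ of the kernels span $\mathbb R^p$.

The kernel of $P_k$ is the span of the kept columns of $W_k$. So in both cases the kept columns span $\mathbb R^p$, and they still do after removing any one client with $D_k\ne\emptyset$. Also $\nu:=\|\sum_kP_k\|\ge4$.

Let $x$ be a unit eigenvector for $\nu$, and put $s_k=|D_k|$. Choose the entries of $v_k$ in $D_k$ so that $e_k=P_kx/2$. Choose the kept entries to solve

$$\sum_kW_k\hat v_k=(1-\nu/2)x .$$

The solutions form a nonempty affine space. No kept entry of a client with $D_k\ne\emptyset$ is constant on this space, because the other clients can compensate for it. Moving far in a generic direction makes all these entries larger in magnitude than the deleted ones. Then $u=x$, and (1) gives $Q=1-\nu/4\le0$. The inequality is strict if $K\ge6$ and $\mu>4$.

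**Necessity, step 2: a bad dataset.** Use scalar models $h_k^i=\theta_kx_k^i$ and $E=1$. The first sample has features $v_k$ and label $u$.

Each block has $\min(p,d-s)>p/2$ independent columns. So for every $k\ge2$ there are vectors $n_k,n_k'$, each with at most $d-s$ nonzero entries, such that $W_1n_k=W_kn_k'$ is a unit vector. For each such $k$, add a sample with $x_1=\tau n_k$, $x_k=-\tau n_k'$, all other features zero, and label zero. Pruning does not alter these samples, and on the first sample it commutes with scaling. Hence

$$\Theta^+=\Theta-\eta\big((A+\tau^2\Lambda)\Theta-b\big).$$

Here $A$ and $b$ come from the first sample and satisfy $\mathbf 1^\top A\mathbf 1=Q$ and $\mathbf 1^\top b=\|u\|^2$. The symmetric matrix $\Lambda$ is given by $\Theta^\top\Lambda\Theta=\sum_{k\ge2}(\theta_1-\theta_k)^2$.

Zero is a simple eigenvalue of $\Lambda$, with eigenvector $\mathbf 1$. So for large $\tau$, the matrix $A+\tau^2\Lambda$ has a real left eigenvector $\omega_\tau\to\mathbf 1$. Its eigenvalue is

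$$\lambda_\tau=\frac{\omega_\tau^\top A\mathbf 1}{\omega_\tau^\top\mathbf 1}\to\frac QK\le0 .$$

Start from $\Theta^0=0$. The scalar $\phi=\omega_\tau^\top\Theta$ obeys

$$\phi^+=(1-\eta\lambda_\tau)\phi+\eta\,\omega_\tau^\top b,\qquad\omega_\tau^\top b\to\|u\|^2>0 .$$

If $\lambda_\tau\le0$, then $\phi\to\infty$, exponentially when $\lambda_\tau<0$. If $\lambda_\tau>0$ and $\eta$ is small, then $\phi\to\omega_\tau^\top b/\lambda_\tau$, which exceeds any given bound for large $\tau$.

Finally,

$$F(\Theta)=\tfrac12\Big\|\sum_k(\theta_k-1)W_kv_k\Big\|^2+\tfrac12\tau^2\Theta^\top\Lambda\Theta .$$

Since $u\ne0$, this is at least $c'\|\Theta-\mathbf 1\|^2$, with $c'>0$ independent of $\tau\ge1$. Also $F(\mathbf 1)=0$, and $F_0=\|u\|^2/2$ does not depend on $\tau$. So the head is unsafe. When $Q<0$, we have $\lambda_\tau<0$ for large $\tau$, and the loss grows exponentially. ∎

### D. Proof of Theorem 2

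**Upper bound.** Safety follows from the sufficiency proof above, which did not use Assumption 2. For (3), apply (4) with $\Theta^\circ=\Theta^*$ and $y^\circ=u^*=\sum_kf_k^*$. The normal equations permit this choice and give $F-F(\Theta^*)=\frac12\|u-u^*\|^2$.

Fix one coordinate of one sample. Let $a_k=f_k^*$ if client $k$ deletes it, and $a_k=0$ otherwise. Write

$$\delta_k=f_k-f_k^*,\qquad z=\sum_k\delta_k,\qquad\rho_k=g_k-u^*,\qquad G=\sum_k\rho_k^2 .$$

We claim that

$$2\langle\delta,\rho\rangle-\frac G{16}\ge\frac{z^2}K-(K-1)^2\|a\|^2. \tag{6}$$

If all clients delete the coordinate, then $\rho=\delta-b$ with $b_k=\sum_{j\ne k}a_j$. Thus $2\langle\delta,\rho\rangle=\|\delta\|^2+G-\|b\|^2$. Now (6) follows from $\|\delta\|^2\ge z^2/K$ and $\|b\|\le(K-1)\|a\|$.

Otherwise put $\sigma=\sum_ke_k$, $t=\|e\|$ and $\zeta=z-\sigma$. Then $\sigma^2\le(K-1)t^2$ and $\rho_k=\zeta+e_k$. Direct expansion gives $\langle\delta,\rho\rangle=q-\langle a,e\rangle$, where

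$$q=z^2-z\sigma+t^2=\zeta^2+\zeta\sigma+t^2,\qquad G=K\zeta^2+2\zeta\sigma+t^2 .$$

For $K\le4$ these formulas imply

$$q\ge\frac{5-K}4\max(z^2,t^2),\qquad 8q-G\ge4\zeta^2-6\sqrt3\,|\zeta|t+7t^2\ge0 .$$

Since $2\langle a,e\rangle\le(K-1)^2\|a\|^2+t^2/(K-1)^2$, it suffices to show

$$\frac{z^2}K+\frac{t^2}{(K-1)^2}+\frac G{16}\le2q .$$

- For $K=4$, the left side is at most $(1+\frac49+\frac12)q$.
- For $K=3$, it is at most $(\frac23+\frac12+\frac12)q$.
- For $K=2$, we have $t^2=\sigma^2$ and $G=z^2+\zeta^2$, so $2q-z^2/2-t^2=z^2/2+\zeta^2\ge G/2$.

This proves (6). Summing over coordinates and rounds, and using $\|\cdot\|_*^2\le2\|\cdot\|^2/(\eta E)$, gives (3).

**A cyclic family.** Given $v_0,\dots,v_{K-1}\in\mathbb R^d$ with sum $\bar u$, take $K$ samples with

$$h_k^i=\theta_kx_k^i,\qquad x_k^i=v_{(k-i)\bmod K},\qquad y^i=\bar u .$$

Then $F(\mathbf 1)=0$. Every client has $\|X_k\|^2=\sum_j\|v_j\|^2=L$, so $\Gamma_k=\gamma=(1-(1-\eta L)^E)/L$. This is positive for $0<\eta L<2$.

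For the vectors used below, pruning commutes with scaling. In the sum of the clients' gradients, every $\theta_k$ then has the same coefficient

$$Q=\sum_j\big(\|v_j\|^2+\langle\bar u-v_j,\hat v_j\rangle\big)=\sum_j\|v_j-\hat v_j\|^2+\Big\langle\bar u,\sum_j\hat v_j\Big\rangle .$$

So the mean $\bar\theta$ of the parameters satisfies

$$\bar\theta^+=\bar\theta-\gamma\big(Q\bar\theta-\|\bar u\|^2\big),\qquad F\ge\frac K2(\bar\theta-1)^2\|\bar u\|^2. \tag{7}$$

The inequality is Jensen's inequality over samples. It is an equality when all $\theta_k$ agree, and by symmetry the iteration preserves such agreement.

For $|\pi|>1$, let $v(\pi)=(1,\pi,\dots,\pi,0,\dots,0)$, with $d-s$ copies of $\pi$ and $s-1$ zeros. Pruning changes only its first entry.

**Sharpness in (a).** Take $v_j=v(\pi_j)$ with $\sum_j\pi_j=0$. Then $Q=K\le L$ and $\|\bar u\|=K$. From $\Theta^0=0$ with $\eta EL\le1/16$, recursion (7) gives $\theta_k\to K$. Hence

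$$F\to K^3(K-1)^2/2=(K-1)^2F_0 .$$

With $\Theta^*=\mathbf 1$ we have $\sum_k\|a_k^r\|^2=K^2$ for $r\ge1$, so (3) is an equality in the limit.

**Part (b).** Let $m=K-1$. Take $v_0=(-m/2,0,\dots,0)$ and $v_j=v(\pi_j)$ for $1\le j\le m$, with $\sum_j\pi_j=0$. Pruning leaves $v_0$ unchanged. So $\bar u=(m/2,0,\dots,0)$ and $\sum_j\hat v_j=-\bar u$, which gives $Q=m-m^2/4$.

The first entries of the features form the invertible matrix $\mathbf 1\mathbf 1^\top-(1+m/2)I$, so $F$ is strongly convex. For $K=5$, recursion (7) reads $\bar\theta^+=\bar\theta+4\gamma$. For $K\ge6$, each round multiplies $\bar\theta+m/(m-4)$ by $1+\gamma m(m-4)/4>1$. The loss bound in (7) completes the proof. ∎

### E. Proof of Corollary 1

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and let $M=\mathbb E\|\xi\|$. We use three standard facts [13], where $c_0>0$ is absolute:

$$\mathbb E\max_{j\le n}\xi_j^2\ge c_0\ln(en),\qquad M^2\ge d-1,\qquad\mathbb Ee^{\lambda\|\xi\|}\le e^{\lambda M+\lambda^2/2}.$$

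**Upper bound.** By Theorem 1, a safe head with $K\ge5$ has orthogonal columns and $\mu<4$. Taking traces gives $\mu\ge K\beta$, which proves the last statement.

Now let $x=\xi/\|\xi\|$, and let $P_k$ select the $s$ largest coordinates of $x$ in the normalized column basis of $W_k$. Form $s$ disjoint groups of $\lfloor d/s\rfloor$ coordinates and take the largest coordinate in each. Since $\|\xi\|$ is independent of $x$,

$$\mu\ge\sum_k\mathbb E\|P_kx\|^2\ge K\beta\,c_0\ln(e\lfloor1/\beta\rfloor).$$

This gives the upper bound on $K^*$. The case $K\le4$ is absorbed into $c_2$ because $\beta\ln(e/\beta)\le1$.

**Lower bound.** For orthogonal blocks, $\sqrt\mu$ is the maximum of $\|\sum_kW_ka_k\|$ over $s$-sparse vectors $a_k$ with $\sum_k\|a_k\|^2=1$. For fixed $a$ and random blocks, this sum has the law of

$$Y=\sum_k\|a_k\|\,\xi^{(k)}/\|\xi^{(k)}\|,$$

where the $\xi^{(k)}$ are independent copies of $\xi$. Given their directions, the standard Gaussian vector $\sum_k\|a_k\|\xi^{(k)}$ has conditional mean $MY$. Jensen's inequality gives $\mathbb Ee^{\lambda M\|Y\|}\le e^{\lambda M+\lambda^2/2}$ for $\lambda>0$. Hence

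$$\Pr(\|Y\|\ge3/2)\le e^{-M^2/8}\le e^{-d/16}.$$

There are at most $(e/\beta)^{Ks}$ choices of supports. For each, the unit sphere has a $1/5$-net with at most $11^{Ks}$ points. Under the stated hypothesis, these nets have at most $e^{d/32}$ points in total. So with probability at least $1-e^{-d/32}$,

$$\sqrt\mu\le\tfrac54\cdot\tfrac32<2,$$

and the head is safe. Together with $K^*\ge4$, this gives the lower bound. ∎

### F. Proof of Theorem 3

Let $V=\sum_k\|\theta_k\|^2/\ell_k$. The update is $\theta_k^+=\theta_k-\eta_rJ_k^\top(g_k-y)$, so Assumption 3 gives

$$V^+\le V-\eta_r\Big[2\sum_k\langle f_k,g_k-y\rangle-\varepsilon\sum_k\|g_k-y\|^2\Big].$$

Inequality (5) does not use linearity of the feature models. Inserting it and summing proves the first claim for $\varepsilon\le c/2$.

For the sum head we have $Q\ge\|u\|^2/K$ and $\sum_k\|g_k\|^2\le8Q$. On a coordinate that some client keeps, these follow from Appendix D with $f^*=0$, because $(5-K)/4\ge1/K$ for $K\le4$. On a coordinate that all clients delete, they follow from $g_k=f_k$.

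Let $\varepsilon\le1/16$ and $K'=K/(1-8\varepsilon)$. The bracket is then at least

$$2\big(\|u\|^2/K'-\langle u,y\rangle-4\varepsilon\|y\|^2\big).$$

After summing, the weighted average of $\|u-K'y/2\|^2$ has upper limit at most $(K'^2/4+4\varepsilon K')\|y\|^2$. Minkowski's inequality gives the claim with

$$C=\Big(K'/2-1+\sqrt{K'^2/4+4\varepsilon K'}\Big)^2=(K-1)^2+O(\varepsilon).$$

The sharpness instance of Appendix D has $\ell_k=1$ and attains $(K-1)^2$. ∎
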